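# Nearly tight running-time exponents under ETH for approximating rumor correction on networks of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correction of a rumor can be promoted by seeding some users and by boosting others, who then accept it more readily from their friends. Zhang, Yang and Du showed that *Boosting Rumor Correction Maximization* (BRCM) is NP-hard and gave an algorithm with a data-dependent ratio. We ask how much time a worst-case ratio costs on networks of fixed treewidth $w$. Let $N$ be the input length and $a_w$ the $w$-th ordered Bell number. We give a $(1-\varepsilon)$-approximation running in time $(N/\varepsilon)^{O(a_{w+1})}$. Under the Exponential Time Hypothesis (ETH), for fixed $\eta\in(0,1)$ and large $w$, even the ratio $2^{-N^{1-\eta}}$ requires time $N^{\Omega(\eta a_{w-5})}$. This holds with one seed, one infectious node and the boost rule $p'=1-(1-p)^2$. Under ETH, the best exponent of $N$ is therefore $w!/(\ln 2)^w$ up to a factor polynomial in $w$. On acyclic networks it is $\Theta(3^w)$. The same exponents govern fully polynomial approximation schemes for seed selection, including classical influence maximization.

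**Keywords:** Rumor correction; Boost nodes; Treewidth; Approximation scheme; Lower bound

## 1. Introduction

A false story often reaches many users of a social network before anyone answers it. The answer must then travel along the same unreliable links. Its sponsor can recruit *seed* users to spread it, as in the *Influence Maximization* (IM) problem [2]. The sponsor can also *boost* users, making them more receptive to their neighbors [3].

Zhang, Yang and Du [1] combined both tools to maximize the expected number of rumor believers who are corrected. In their BRCM problem, the seeds are given and $k$ boost nodes must be chosen. The objective is neither submodular nor supermodular, and their sandwich algorithm has a ratio that depends on the instance. For the closely related $k$-boosting problem, a *fully polynomial-time approximation scheme* (FPTAS) is known on bidirected trees [3].

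It is natural to ask how far worst-case guarantees extend beyond trees. At treewidth $w$, the objective can be evaluated exactly in time $f(w)N^{O(1)}$, so one might hope to approximate the optimum in similar time. We show that, under ETH, the degree of the polynomial must instead grow factorially with $w$.

Let $a_w\sim w!/(2(\ln2)^{w+1})$ be the number of ordered partitions of a $w$-element set. We treat two cases in parallel, and for $w\ge1$ we put

$$D(w)=\begin{cases}4a_w-1&\text{for general networks,}\\ 3^w&\text{for acyclic networks.}\end{cases}$$

Our results are as follows.

- Under ETH, for fixed $\eta\in(0,1)$ and large $w$, no algorithm achieves ratio $2^{-N^{1-\eta}}$ for BRCM at treewidth $w$ in time $O(N^{c\eta D(w-5)})$. Here $c>0$ is an absolute constant (Theorem 1). The hard instances have one seed and one infectious node, and they obey the boost rule used in the experiments of [1].
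- For fixed $w$, there is an FPTAS with running time $(N/\varepsilon)^{O(D(w+1))}$ (Theorem 2). It can also choose seeds and boosts jointly, for every split of the budget.
- Under ETH and for large $w$, every FPTAS for seed selection or for BRCM needs exponent $\Omega(D(w-5))$, even when all nodes are infectious (Theorem 3). This includes classical IM.

Since $a_{w+1}\le(2w+1)a_w$, for fixed $\eta$ the upper and lower exponents differ by a factor $O(w^6)$. On acyclic networks they differ by a constant factor.

Section 2 discusses earlier work, and Section 3 introduces the model. We prove the lower bound in Section 4 and give the algorithm in Section 5. Section 6 treats seed selection, and Section 7 concludes.

## 2. Background and related work

**Boosting and rumor correction.** Lin, Chen and Lui [3] introduced boost nodes. Both [3] and [1] prove that optimization is NP-hard and evaluation is #P-hard, and both give data-dependent ratios on general networks.

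**Influence on tree-like networks.** IM has an FPTAS on bidirected trees [4] and on in-arborescences [5]. The spread can be computed exactly at bounded pathwidth [6,7]. Požar [8] runs the greedy $(1-1/e)$-approximation exactly at bounded treewidth, and notes that optimal seeding is NP-hard at pathwidth two. We know of no earlier lower bound on how the exponent of an approximation algorithm for these problems depends on the treewidth. Running times doubly exponential in the treewidth are known to be necessary for a few other problems, such as metric dimension [9].

**Techniques.** Several ingredients are borrowed. Keeping one representative of each rounded table follows the FPTAS for influence diagrams of Mauá, de Campos and Zaffalon [10]. Applied directly to reachability relations, that method gives exponent $2^{O(w^2)}$. Exploiting the low rank of a connectivity matrix follows [11], and the cancellation in Lemma 2 is a standard Möbius-function argument [12]. Encoding satisfiability by a few large numbers is in the spirit of [13]. Park and Darwiche [14] amplify gaps by chaining copies of a Bayesian network.

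The main new step is in Sections 4.1 and 4.2. We construct a network of treewidth $w$, with independent edges, whose reachability correlations encode $\Omega(D(w-5))$ arbitrary linear equations.

## 3. Model and problem formulation

### 3.1. Model

A network is a directed graph $G=(V,E)$ on $n$ nodes, with rational probabilities $p_{uv}\le p'_{uv}$ on its edges. The input length in bits is $N$. Treewidth refers to the underlying undirected graph.

We use the live-edge form of the *Boosting Independent Cascade* model. Given a boost set $B$, edge $(u,v)$ is *live* with probability $p'_{uv}$ if $v\in B$, and with probability $p_{uv}$ otherwise. Edges are independent. For a seed set $T$ and an infectious set $R$, let $f_R(T,B)$ be the expected number of nodes of $R$ reachable from $T$ along live edges. The network obeys the *doubling rule* if $p'_{uv}=1-(1-p_{uv})^2$ on every edge.

### 3.2. Problem definition

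**Definition 1** ([1]). Given $G,R,T,k$, the BRCM problem asks for a set $B$ of $k$ nodes maximizing $f_R(T,B)$. Given $G,R,k$, the *Seed Selection* (SS) problem asks for a set $T$ of $k$ nodes maximizing $f_R(T,\emptyset)$.

Classical IM is SS with $R=V$. An algorithm has *ratio* $\rho$ if its solution always has value at least $\rho$ times the optimum.

By the sparsification lemma [15], ETH gives a constant $c_0>0$ such that 3-SAT with $m$ clauses cannot be decided in time $O(2^{c_0m})$. Our reductions are deterministic. Under randomized ETH, the lower bounds therefore also cover algorithms that succeed with probability $2/3$.

**Lemma 1** (standard; cf. [6–8]). *There is an absolute constant $c_1$ such that, at every fixed treewidth, $f_R(T,B)$ can be computed exactly in time $O(N^{c_1})$.*

**Proof.** Join a new source to $T$, fix $u\in R$, and add the source and $u$ to every bag of a tree decomposition [16]. Assign each edge to one bag containing its ends. Working upwards, compute the distribution of the reachability relation that the edges of a subtree induce on its top bag. There are constantly many relations, disjoint subtrees are independent, and all numbers have $O(N)$ bits. Finally, sum over $u$. □

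### 3.3. Patterns

Fix a set $X$ of $x$ nodes and two further nodes $t,r$. Call all these nodes *terminals*. A *link* of a digraph $g$ is a pair $(a,b)$ of distinct terminals such that $g$ has a path from $a$ to $b$ with no terminal in its interior.

**Definition 2.** A *pattern* $F$ has a sign and forbids certain pairs of terminals.

- In the general case, $F$ is a chain $S_1\subsetneq\dots\subsetneq S_j$ of subsets of $X$, where $j\ge1$ and $S_1$ may be empty. Its sign is $(-1)^{j-1}$. It forbids $(a,b)$ if some $S_i\cup\{t\}$ contains $a$ but not $b$.
- In the acyclic case, $F$ is a pair $(S,S')$ with $S\cup S'=X$. Its sign is $(-1)^{|S\cap S'|}$. It forbids $(a,b)$ if $a\in S\cup\{t\}$ and $b\in S'\cup\{r\}$.

Let $\chi_F(g)=1$ if $g$ has no forbidden link, and $\chi_F(g)=0$ otherwise.

For $x\ge1$ there are $D(x)$ patterns. In the general case, this is because $a_x$ chains contain both $\emptyset$ and $X$, either of these two sets may be dropped, and the empty chain is excluded. If $g$ and $h$ share only terminals, then

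$$\chi_F(g\cup h)=\chi_F(g)\chi_F(h).\tag{1}$$

**Lemma 2.** *Let $g$ be a digraph, assumed acyclic in the acyclic case. Then $\sum_F\operatorname{sgn}(F)\chi_F(g)$ equals $0$ if $t$ reaches $r$, and $1$ otherwise.*

**Proof.** Call $S\subseteq X$ *closed* if no link leaves $S\cup\{t\}$. If $t$ reaches $r$, no set is closed and all terms vanish. Otherwise, the set $S_0$ of nodes of $X$ reachable from $t$ is closed and lies in every closed set.

In the general case, the sum runs over chains of closed sets. Inserting or deleting $S_0$ pairs up chains of opposite sign, leaving only the chain $(S_0)$.

In the acyclic case, fix $S$ and sum over $S\cap S'$. By inclusion–exclusion, the result is $1$ if $S$ is closed and every node of $S$ receives a link from $S\cup\{t\}$. Otherwise it is $0$. Since links form no cycle, these conditions hold exactly when $S=S_0$. □

Taking $g$ edgeless shows that $(D(x)+1)/2$ patterns are positive.

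## 4. Lower bound

Fix a large $w$, and set

$$x=w-5,\qquad d=\frac{D(x)+1}{2}-3\ \ge\ \frac{D(x)}3,\qquad k=d+2^d-1 .$$

In this section, hidden constants may depend on $w$ but not on the input formula. Objects that depend only on $w$ are built into the reduction.

**Lemma 3.** *Given a 3-CNF formula with $m$ clauses, let $K=2^{3\lceil m/d\rceil}$. In time $O(K^2)$ one can either find the formula unsatisfiable, or construct nonempty sets $\Lambda_1,\dots,\Lambda_k\subseteq\{0,\dots,K-1\}$ and a matrix $M\in\{-K,\dots,K\}^{d\times k}$ such that the formula is satisfiable if and only if $Mz=0$ for some $z\in\Lambda_1\times\dots\times\Lambda_k$.*

The proof is in Appendix A. We assume that $K$ is sufficiently large, since formulas of bounded size can be solved directly.

The network will have one node for each possible value of each $z_i$. Boosting two such nodes is partly redundant when both can reach the target. We arrange that the total redundancy measures the squared length of $Mz$.

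### 4.1. The base network

A *probe* is a new node with an exit edge of probability $1/2$ to a terminal. There are two kinds of probe types.

- Type $(\cdot,b)$, for $b\in X$, has its exit edge to $b$.
- Type $(a,b)$, for distinct $a\in X$ and $b\in X\cup\{r\}$, has its exit edge to $b$ and an edge of probability 1 from $a$. In the acyclic case we allow only $b=r$.

For a set $A$ of probe types, a *relay of type $A$* is a new node with edges of probability 1 to its own probes, one of each type in $A$. The *base network* consists of $X$, $r$, and $2k$ relays of every type $A$, together with their probes. It depends only on $w$.

We next define vectors indexed by patterns.

- Let $\rho_{(\cdot,b)}(F)=1/2$ if $F$ forbids $(t,b)$.
- Let $\rho_{(a,b)}(F)=1/2$ if $F$ forbids $(t,b)$ but not $(a,b)$.

All other entries are 1. With products taken entrywise, put

$$\rho_A=\prod_{\theta\in A}\rho_\theta,\qquad \sigma_A=\mathbf 1-\rho_A,\qquad \sigma^*=\sum_A\sigma_A .$$

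**Lemma 4.** *There are nonzero rationals $\omega_F$ of sign $\operatorname{sgn}(F)$ such that the form $\langle \phi,\psi\rangle=\sum_F\omega_F\phi(F)\psi(F)$ has the following properties. A relay of type $A$ reaches $r$ with probability $\langle\sigma_A,\mathbf 1\rangle$. Two distinct relays of types $A,A'$ both reach $r$ with probability $\langle\sigma_A,\sigma_{A'}\rangle$.*

**Proof.** Join $t$ to a set $Y$ of relays by edges of probability 1, and let $g$ be the random live graph. The only random edges are the exit edges. A live exit edge to $b$ creates the link $(a,b)$ if its probe has type $(a,b)$. It also creates the link $(t,b)$ if its relay lies in $Y$.

Hence $\mathbb E\chi_F(g)$ is a product over the probes. A probe contributes $1/2$ if its exit edge would create a forbidden link, and 1 otherwise. Let $\omega_F$ be $\operatorname{sgn}(F)$ times this product for $Y=\emptyset$. Adding a relay of type $A$ to $Y$ multiplies the product by $\rho_A(F)$. By Lemma 2,

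$$\Pr[\text{no relay of }Y\text{ reaches }r]=\sum_F\omega_F\prod_{y\in Y}\rho_{\mathrm{type}(y)}(F).$$

Both claims follow by inclusion–exclusion from the cases $|Y|\le2$. □

This form is indefinite, but it is positive definite on a large subspace that the relays can generate.

**Lemma 5.** *There are linearly independent vectors $e_j=\sum_A\mu_{jA}\sigma_A$, for $j=1,\dots,d$, with rational coefficients, such that:*

1. *the form is positive definite on their span;*
2. *$\langle e_j,\mathbf 1\rangle=\langle e_j,\sigma^*\rangle=0$ for all $j$;*
3. *$\sum_j|\mu_{jA}|\le1$ for all $A$.*

**Proof.** We first show that the values $\rho_\theta(F)$ determine $F$. In the acyclic case, the types $(\cdot,b)$ determine $S'$ and the types $(a,r)$ determine $S$.

In the general case, $(t,r)$ is always forbidden, and $(a,b)$ can be forbidden only if $(t,b)$ is. Pairs starting at $r$ or ending at $t$ are never forbidden. So the values determine all forbidden pairs. Let $\ell(b)$ count the indices $i$ with $b\notin S_i\cup\{t\}$. Then $(a,b)$ is forbidden exactly when $\ell(a)<\ell(b)$, and $\ell$ takes every value from 0 to the length of the chain. This determines $\ell$, and hence the chain.

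The indicator vector of any pattern is therefore a product, over all $\theta$, of $2\rho_\theta-\mathbf 1$ or $2(\mathbf 1-\rho_\theta)$. Expanding it shows that the $\rho_A$ span the whole space. Thus the $\sigma_A$ span a subspace of codimension at most one.

Intersect this subspace with the vectors supported on positive patterns, and impose the two conditions in item 2. The resulting rational subspace has dimension at least $(D(x)+1)/2-3=d$, and the form is positive definite on it. Choose $d$ independent rational vectors in it and scale them down to satisfy item 3. □

### 4.2. Encoding the equations

Let $\delta=K^{-5}$. For each $i\le k$, add the following *group* of nodes.

- There are two *ports* $y_i,y'_i$, each with its own relay of every type. Port $y'_i$ has an edge of probability $\delta$ to each of its relays. Port $y_i$ has an edge of probability $\delta\lambda_{iA}$ to its relay of type $A$, where
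$$\lambda_{iA}=1+K^{-1}\sum_jM_{ji}\mu_{jA}\in[0,2].$$
- There is a *gate* $o_i$, with an edge of probability $1/2$ to $r$.
- For each $z\in\Lambda_i$ there is an *item* $(i,z)$. It has edges to $y_i$, $y'_i$ and $o_i$, with probabilities $z/K$, $1-z/K$ and $1$, respectively.

Let $\nu$ be the number of items, so $k\le\nu\le kK$. For an item $v=(i,z)$, define

$$\psi_v=K^{-2}z\sum_jM_{ji}e_j .$$

Its entries are $O(1)$. Let $P_v$ be the probability that $v$ reaches $r$. For distinct items $u,v$, let

$$J_{uv}=\frac{\Pr[u\text{ and }v\text{ both reach }r]}{P_uP_v}.$$

Each of these quantities depends on $O(1)$ edges, so it can be computed exactly by enumeration.

**Lemma 6.** *We have $P_v=1/2+O(\delta)$. For items in the same group, $J_{uv}=2+O(\delta)$. For items in different groups,*

$$J_{uv}=1+\delta^2\bigl(c^*+\langle\psi_u,\psi_v\rangle\bigr)+O(\delta^3),\qquad c^*=\langle\sigma^*,\sigma^*\rangle-\langle\sigma^*,\mathbf 1\rangle^2 .$$

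**Proof.** Let $E_v$ be the event that $v$ reaches $r$ through a port. It has probability $O(\delta)$. Item $v$ reaches $r$ exactly when $E_v$ occurs or the edge from its gate to $r$ is live. This gives the first two claims.

Item $v=(i,z)$ reaches two or more relays with probability $O(\delta^2)$. The probability that it reaches exactly one relay, and that this relay has type $A$, is

$$\delta\Bigl(1+\frac zK(\lambda_{iA}-1)\Bigr)+O(\delta^2).$$

Moreover, $\sum_A\bigl(1+\frac zK(\lambda_{iA}-1)\bigr)\sigma_A=\sigma^*+\psi_v$.

For $u,v$ in different groups, the two sets of relays reached are disjoint. These two sets and the base network are mutually independent. Lemma 4 therefore gives

$$\Pr[E_v]=\delta\langle\sigma^*+\psi_v,\mathbf 1\rangle+O(\delta^2),$$
$$\Pr[E_u\cap E_v]=\delta^2\langle\sigma^*+\psi_u,\sigma^*+\psi_v\rangle+O(\delta^3).$$

By Lemma 5, the covariance of $E_u$ and $E_v$ is $\delta^2(c^*+\langle\psi_u,\psi_v\rangle)+O(\delta^3)$. Including the two independent gate edges multiplies the covariance by $1/4$. Dividing by $P_uP_v=1/4+O(\delta)$ gives $J_{uv}-1$. □

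For a set $B$ of items, define

$$Q(B)=\frac{\delta^2}{2}\sum_{v\in B}\langle\psi_v,\psi_v\rangle+\sum_{\{u,v\}\subseteq B}J_{uv},\qquad Q^*=\binom k2(1+\delta^2c^*).$$

**Lemma 7.** *If the formula is satisfiable, some set $B$ of $k$ items has $Q(B)\le Q^*+O(K^{-15})$. Otherwise, every set of $k$ items has $Q(B)\ge Q^*+\Omega(K^{-14})$.*

**Proof.** Let $|B|=k$. If two items of $B$ share a group, then $Q(B)\ge Q^*+1-O(\delta)$. Otherwise $B=\{(i,z_i):i\le k\}$, and Lemma 6 gives

$$Q(B)=Q^*+\frac{\delta^2}{2}\langle\psi,\psi\rangle+O(\delta^3),\qquad \psi=\sum_{v\in B}\psi_v=K^{-2}\sum_j(Mz)_je_j .$$

If $Mz=0$, then $\psi=0$. If not, $Mz$ is a nonzero integer vector, and positive definiteness gives $\langle\psi,\psi\rangle=\Omega(K^{-4})$. Substitute $\delta=K^{-5}$. □

### 4.3. Attaching the seed

Let $\pi=K^{-18}$ and $\gamma=K^{-34}$. For each item $v$, put

$$\kappa_v=\frac1{P_v}+\sum_{u\ne v}J_{uv}-\frac{\delta^2}{2}\langle\psi_v,\psi_v\rangle=O(K).$$

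Add an edge $(t,v)$ whose probability $\pi_v$ is $(\pi+\pi^2\kappa_v)/P_v$, rounded down to a multiple of $\pi^3$. Call the resulting network $G_0$. It has $O(K)$ nodes and edges, and its probabilities have $O(\log K)$ bits.

For a set $B$ of items, let $s(B)$ be the probability that $t$ reaches $r$ when $B$ is boosted under the doubling rule.

**Lemma 8.** *One can compute a rational $s_0\ge\pi$ with the following properties. If the formula is satisfiable, some set $B$ of $k$ items has $s(B)\ge s_0$. Otherwise, every set $B$ of items, of any size, satisfies*

$$\ln\frac{s(B)}{s_0}\le\frac{|B|-k}{\nu+k}-2\gamma.\tag{2}$$

**Proof.** Let $b_v\in\{0,1\}$ indicate whether $v\in B$. Edge $(t,v)$ is live with probability $q_v=(1+b_v)\pi_v-b_v\pi_v^2$. Hence

$$q_vP_v=(1+b_v)(\pi+\pi^2\kappa_v)-b_v\pi^2/P_v+O(K\pi^3).$$

Node $t$ reaches $r$ exactly when some item has a live edge from $t$ and reaches $r$. By the Bonferroni inequalities,

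$$s(B)=\sum_vq_vP_v-\pi^2\sum_{\{u,v\}}(1+b_u)(1+b_v)J_{uv}+O(K^3\pi^3).$$

After expanding, the coefficient of $\pi^2b_v$ is

$$\kappa_v-\frac1{P_v}-\sum_{u\ne v}J_{uv}=-\frac{\delta^2}{2}\langle\psi_v,\psi_v\rangle .$$

Therefore

$$s(B)=\pi(\nu+|B|)+\pi^2\bigl(Q_0-Q(B)+O(K^{-15})\bigr),\tag{3}$$

where $Q_0=\sum_v\kappa_v-\sum_{\{u,v\}}J_{uv}$ does not depend on $B$. Both $Q_0$ and $Q(B)$ are $O(K^2)$. Set

$$s_0=\pi(\nu+k)+\pi^2(Q_0-Q^*-CK^{-15}),$$

with $C$ a sufficiently large constant depending only on $w$. Then $\pi\le s_0=O(K\pi)$, and Lemma 7 gives the satisfiable case.

Suppose the formula is unsatisfiable. If $|B|=k$, then $s_0-s(B)=\Omega(\pi^2K^{-14})$. Hence $\ln(s(B)/s_0)\le-\Omega(K^{-33})\le-2\gamma$.

If $|B|\ne k$, let $y=(|B|-k)/(\nu+k)$, so that $1/(2\nu)\le|y|<1$. Using (3) and $\ln(1+y)\le y-y^2/6$, we obtain

$$\ln\frac{s(B)}{s_0}=\ln(1+y)+O(K^2\pi)\le y-\Omega(K^{-2})\le y-2\gamma.\qquad\square$$

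### 4.4. Amplifying the gap

So far only items have been boosted. We now make all other boosts almost worthless. Let $H=k/\gamma$, and delete the edges of probability 0. Replace every edge that does not leave $t$ and has probability $p\in(0,1)$ by $H$ parallel paths of length two. On the $j$-th path, the first edge has probability

$$p_j=\frac{p}{H-(j-1)p}$$

and the second has probability 1. Impose the doubling rule on all edges, and call the result $G_1$.

**Lemma 9.** *The networks $G_0$ and $G_1$ have treewidth at most $w$, and they are acyclic in the acyclic case. Suppose a node set $B'$ of $G_1$ is boosted, and let $B$ be the set of items in $B'$. Then $t$ reaches $r$ with probability between $s(B)$ and $s(B)e^{|B'|/H}$.*

**Proof.** Remove the $x+2$ terminals from $G_0$. The rest has a tree decomposition of width 3. It uses a bag $\{y_i,y'_i,o_i,v\}$ for each item $v$ of group $i$, and bags of size two for the trees of relays and probes below the ports. So $G_0$ has treewidth at most $x+5=w$. Each middle node of $G_1$ needs only a new bag of size three.

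In the acyclic case, $G_0$ has the following topological order: $t$, items, ports and gates, relays, probes $(\cdot,b)$, $X$, probes $(a,r)$, and $r$. Replacing edges by paths creates no cycle.

Since $\prod_j(1-p_j)=1-p$, an unboosted bundle of paths behaves like the edge it replaces. Also $p_j\le p/(H(1-p))$. If $h$ of its middle nodes are boosted, the bundle therefore fails with probability at least

$$(1-p)\Bigl(1-\frac{hp}{H(1-p)}\Bigr)=1-p\Bigl(1+\frac hH\Bigr).$$

The probability that $t$ reaches $r$ is affine in each edge probability, with nonnegative slope and intercept. So this bundle raises it by a factor of at most $1+h/H\le e^{h/H}$. Apart from items and middle nodes, all nodes have only incoming edges of probability 1, and boosting them has no effect. □

**Theorem 1.** *Assume ETH. There is an absolute constant $c>0$ such that, for every $\eta\in(0,1)$ and all $w\ge w_0(\eta)$, no algorithm running in time $O(N^{c\eta D(w-5)})$ has ratio $2^{-N^{1-\eta}}$ for BRCM on networks of treewidth at most $w$. This holds in both the general and the acyclic case, even under the doubling rule with $|T|=|R|=1$.*

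**Proof.** Take $L=K^{\lceil70/\eta\rceil}$ copies of $G_1$, and identify node $r$ of each copy with node $t$ of the next. This preserves the treewidth bound and acyclicity. The first $t$ is the seed, the last $r$ is the infectious node, and the budget is $Lk$. The objective is the product of the connection probabilities of the copies.

If the formula is satisfiable, the optimum is at least $s_0^L$. Otherwise, let a feasible solution boost the items $B_j$ in copy $j$. Since $\sum_j|B_j|\le Lk$, inequality (2) and Lemma 9 bound the logarithm of its value by

$$L\ln s_0+\sum_j\frac{|B_j|-k}{\nu+k}-2L\gamma+\frac{Lk}{H}\le L\ln s_0-L\gamma .$$

Each copy has $O(K^{35})$ edges, so $N\le LK^{36}$ for large $K$. Hence

$$N^{1-\eta}\le L^{1-\eta}K^{36}\le L\gamma .$$

An algorithm with the stated ratio thus returns a value of at least $2^{-L\gamma}s_0^L$ if and only if the formula is satisfiable. The number $L\gamma$ is an integer, so Lemma 1 lets us test this exactly.

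Suppose the algorithm takes time $O(N^E)$. The construction, the algorithm and the test together take time $O(K^{c_2(E+1)/\eta})$, for an absolute constant $c_2$. Recall that $K\le8\cdot2^{3m/d}$ and $d\ge D(w-5)/3$. For $E=c\eta D(w-5)$, the total time is

$$O\bigl(2^{(9c_2c+3c_2/(\eta d))m}\bigr).$$

Take $c=c_0/(18c_2)$, and take $w$ large enough that $3c_2/(\eta d)\le c_0/2$. This contradicts ETH. □

## 5. Approximation algorithm

### 5.1. Profiles

We now allow arbitrary probabilities $p_{uv}\le p'_{uv}$. Take a rooted tree decomposition of width at most $w$ [16]. We may assume that it has $q=O(n)$ bags, at most two children per bag, and an empty root bag. For a bag $X_i$, let $I_i$ be the set of nodes that occur below it but not in it. Let $t,r$ be two new nodes.

A *partial solution* at $i$ specifies which nodes of $X_i\cup I_i$ are seeds and which are boosted. It defines a random graph $g_i$. This graph consists of the live edges with an end in $I_i$, together with an edge from $t$ to each seed in $I_i$.

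**Definition 3.** A *test* is a digraph $h$ on $X_i\cup\{t,r\}$ with no edge into $t$ or out of $r$. In the acyclic case, its edges within $X_i$ must follow a fixed topological order of $G$. The *profile* of a partial solution lists, for all tests $h$, the numbers

$$\alpha_h=\Pr[t\text{ reaches }r\text{ in }g_i\cup h],\qquad \beta_h=\sum_{u\in R\cap I_i}\Pr[t\text{ reaches }u\text{ in }g_i\cup h].$$

**Lemma 10.** *Fix the choices for all nodes outside $I_i$. Then $f_R(T,B)$ is a linear combination of the profile entries at $i$, with nonnegative coefficients that do not depend on the choices in $I_i$.*

**Proof.** The *outer graph* consists of the live edges with no end in $I_i$, together with edges from $t$ to the seeds outside $I_i$. It is independent of $g_i$, and its distribution is fixed. Condition on it, and let $h$ record its reachability relation on $X_i\cup\{t\}$.

The nodes of $R\cap I_i$ contribute $\beta_h$. A node $u\in R\setminus I_i$ contributes $\alpha_{h'}$. Here $h'$ adds to $h$ an edge $(a,r)$ for each $a\in X_i\cup\{t\}$ that equals $u$ or reaches $u$ in the outer graph. Averaging over the outer graph proves the claim. □

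Let $\xi=\varepsilon/q$. Every nonzero profile entry lies in $[2^{-N},n]$, because it is at least the probability that one particular simple path is live. Consider the thresholds $n(1+\xi)^{-j}$ for $j=0,1,\dots$, ending with the first one below $2^{-N}$. There are $O(N/\xi)$ of them.

Call two partial solutions at $i$ *equivalent* if:

- they agree on $X_i$;
- they use the same number of seeds and the same number of boosts;
- corresponding profile entries meet or exceed exactly the same thresholds.

Corresponding entries of equivalent solutions are both zero or within a factor $1+\xi$ of each other.

**Lemma 11.** *For fixed $w$, there are $O\bigl(n^2(N/\xi)^{2D(w+1)}\bigr)$ equivalence classes at each bag.*

**Proof.** Use patterns on $X=X_i$. By (1) and Lemma 2,

$$\alpha_h=1-\sum_F\operatorname{sgn}(F)\chi_F(h)\,\mathbb E\chi_F(g_i).$$

Write $\chi_F^u$ for $\chi_F$ with $u$ in the role of $r$, and let $h^-$ be $h$ without its edges into $r$. In the same way,

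$$\beta_h=|R\cap I_i|-\sum_F\operatorname{sgn}(F)\chi_F(h^-)\sum_{u\in R\cap I_i}\mathbb E\chi^u_F(g_i).$$

So the profile is a fixed affine function of at most $2D(w+1)$ real parameters. Each comparison of an entry with a threshold defines a halfspace in the parameter space. There are $2^{O(w^2)}$ entries, and hence $O(N/\xi)$ halfspaces. An arrangement of $s$ hyperplanes in fixed dimension $\Delta$ has $O(s^\Delta)$ faces, which bounds the number of comparison outcomes. The first two conditions contribute a factor of at most $4^{w+1}(n+1)^2$. □

### 5.2. The approximation scheme

**Algorithm 1** Profile Trimming.

```
Input: G, R, ε, and optionally a prescribed seed set T
for each bag X_i, children first, do
    form every candidate from a choice of seeds and boosts on X_i
        (respecting T, if given) and one stored partial solution
        for each child, all agreeing on shared nodes
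    compute the profile of each candidate exactly
    store one candidate from each equivalence class that occurs
end for
return the best stored root solution for each pair (|T|, |B|)
```

**Theorem 2.** *There is an absolute constant $c_3$ with the following property, in both the general and the acyclic case. For fixed $w$ and any $\varepsilon\in(0,1)$, Algorithm 1 runs in time $O((N/\varepsilon)^{c_3D(w+1)})$ on networks of treewidth at most $w$. For every feasible pair $(k_1,k_2)$, it returns a $(1-\varepsilon)$-approximation to the maximum of $f_R(T,B)$ over $|T|=k_1$ and $|B|=k_2$. The same holds when $T$ is prescribed. In particular, it is an FPTAS for BRCM and for SS.*

**Proof.** Each graph $g_i\cup h$ lies in a network of treewidth at most $w+2$, so Lemma 1 computes the profiles. The number of candidates at a bag is at most a constant times the square of the bound in Lemma 11. This gives the running time.

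For the ratio, start from an optimal solution and visit the bags in the algorithm's order. We maintain that the current solution restricts to a stored one at each visited bag whose parent is unvisited.

When bag $i$ is reached, the restriction to $X_i\cup I_i$ is therefore a candidate. Replace it by its stored equivalent. This changes only choices in $I_i$, so it preserves the invariant in disjoint subtrees. It also preserves $|T|$ and $|B|$. By Lemma 10, the value falls by a factor of at most $1+\xi$.

At the root we obtain a stored solution whose value is at least $(1+\xi)^{-q}\ge1-\varepsilon$ times the optimum. □

Given a price per seed and a price per boost, one can take the best affordable pair $(k_1,k_2)$. At bounded treewidth, this gives an FPTAS for the free allocation of the budget, which [1] proposes as future work.

## 6. Seed selection

For SS, the greedy algorithm already gives a constant ratio [1,2], so Theorem 1 cannot carry over. The exponent in Theorem 2 is nevertheless nearly optimal for SS as well.

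**Theorem 3.** *Assume ETH. There is an absolute constant $c'>0$ such that, for all large $w$, neither SS nor BRCM has a $(1-\varepsilon)$-approximation scheme running in time $O((N/\varepsilon)^{c'D(w-5)})$ on networks of treewidth at most $w$. This holds in both the general and the acyclic case, even if $R=V$ and, for BRCM, under the doubling rule.*

**Proof.** Use the networks of Section 4 and let $W=K^{90}$, so that $Ws_0\gamma\ge K^{38}$. A *follower* of a node is a new leaf reached from it by an edge of probability 1.

For BRCM, take $G_1$ with seed $t$ and budget $k$, and give $r$ exactly $W$ followers. If the formula is satisfiable, the optimum is at least $Ws_0$. Otherwise, Lemmas 8 and 9 bound it by

$$Ws_0e^{-\gamma}+O(K^{35})\le Ws_0-2 .$$

For SS, take $G_0$. For each item $v$, add a node $v^+$ and an edge $(v^+,v)$ of probability $\pi_v$. Give $W$ followers to $r$, $W^2$ to each $v^+$, and $W^3$ to $t$. The budget is $k+1$.

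Suppose we seed $t$ and $\{v^+:v\in B\}$, where $|B|=k$. Each item of $B$ gets two independent activation attempts, exactly as under the doubling rule. The value is therefore

$$W^3+kW^2+Ws(B)+O(K),$$

where the last term is nonnegative. Every other seed set of size $k+1$ has value at most $W^3+(k-1)W^2+O(W)$. By Lemma 8, the optimum is at least $W^3+kW^2+Ws_0$ if the formula is satisfiable, and is at least 2 below this number otherwise.

Both constructions only attach trees, so they preserve the treewidth bound and acyclicity. With $\varepsilon=1/n$, an approximation scheme loses at most 1, and exact evaluation of its output decides the formula. Here $N/\varepsilon$ is bounded by an absolute power of $K$. The final calculation in the proof of Theorem 1 now gives the claim. □

## 7. Conclusion

Under ETH, the exponent needed to approximate BRCM at treewidth $w$ is the ordered Bell number $a_w$, up to a factor polynomial in $w$. On acyclic networks it is $\Theta(3^w)$. These estimates apply both to the ratio $1-\varepsilon$ and to the ratio $2^{-N^{1-\eta}}$, for fixed $\varepsilon$ and $\eta$. In particular, no algorithm running in time $f(w)N^{O(1)}$ can replace the data-dependent guarantee of [1] by a useful worst-case ratio.

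Two questions remain. First, the bounds for general networks differ by a factor $O(w^6)$. Second, the optimum in Theorem 1 is exponentially small, while Theorem 3 uses polynomially small $\varepsilon$. We have not determined the cost of a constant ratio for BRCM at treewidth $w$ when the optimum is at least 1.

## Appendix A. Proof of Lemma 3

Split the clauses into $d$ blocks of at most $\lceil m/d\rceil$ clauses each. Each block contains at most $\log_2K$ variables. For each nonempty $\tau\subseteq\{1,\dots,d\}$, let $V_\tau$ be the set of variables occurring in exactly the blocks of $\tau$, and fix an order on it. Introduce an unknown $z_\tau\in\{0,\dots,2^{|V_\tau|}-1\}$ that encodes an assignment to $V_\tau$ in binary.

List the variables of block $j$ by concatenating the sets $V_\tau$ with $j\in\tau$. Let $o(j,\tau)$ be the offset of $V_\tau$ in this list. Introduce an unknown $z_j$ ranging over the binary codes of the assignments that satisfy block $j$. These codes can be enumerated in time $O(K^2)$. If some block has none, the formula is unsatisfiable. Otherwise, impose the equations

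$$z_j-\sum_{\tau\ni j}2^{o(j,\tau)}z_\tau=0,\qquad j=1,\dots,d .$$

There are $d+2^d-1=k$ unknowns, and every coefficient has absolute value at most $K$. The $z_\tau$ together encode one assignment to all variables. Equation $j$ can be met by an allowed $z_j$ exactly when this assignment satisfies block $j$. □
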